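# A Kalman–Ho–Narendra Theorem for Networked Systems Sampled with Two Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear networks are considered whose control and transmission channels are sampled by one clock with zero-order holds. Controllability means steering to the origin. For a single system, the Kalman–Ho–Narendra theorem gives a condition on the state matrix under which sampling preserves controllability. For periodically sampled networks this fails: with one fixed second-order node, every periodic clock destroys the controllability of some network. The guarantee is shown to return when two intervals are mixed. An exact condition on the two intervals is obtained, which involves only the node state matrix. It holds for any two distinct intervals below the node's Nyquist interval, and for $h,2h$ it is precisely the classical condition. An ordering of the two intervals works for all such networks if and only if it contains every finite pattern. For independent random choices and nonsingular transition matrices, the failure probability after $k$ steps is at most $\nu e^{-\varepsilon k/(\nu+1)^2}$, where $\nu$ is the network's state dimension and $\varepsilon$ is the probability of the rarer interval. The quadratic time scale is optimal. Under mild node conditions, random sample losses also reduce network controllability to controllability of the topology.

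## I. Introduction

The controllability of a network of multi-dimensional systems depends on the topology, the node dynamics and the inner couplings together [1]. It can be tested through lower-dimensional modal systems [2], but the modes cannot be examined separately, because different modes may share eigenvalues [3].

Sampling is well understood for a single system. Kalman, Ho and Narendra [4] showed that a period $h$ preserves controllability unless two eigenvalues differ by a nonzero multiple of $2\pi\mathrm i/h$. Kreisselmeier [5] removed the exceptional periods by inserting a non-equidistant step. Varying intervals lead to switched systems, whose controllability was studied in [6]–[8]. Data losses, viewed as a threat to controllability, were analyzed in [9]. That sampling can also help is known from decentralized control [10].

Yang, Wang and Wang [11] introduced a model in which the transmissions between nodes are sampled as well. They gave eigenvector tests for a given network and period, and found that pathological sampling depends on all the network data jointly. Both [11] and its multilayer sequel [12] leave open the problem of finding non-pathological sampling conditions for networks. The value of the classical condition is that a clock can be chosen from the state matrix alone. A network version should need no knowledge of the size, weights or couplings.

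This paper gives such a condition. There are four contributions.

1. A necessary and sufficient node-level condition is found for two intervals to preserve the controllability of every network (Theorem 1). The orderings that work for all networks are also determined (Theorem 2).
2. With nonsingular transition matrices, random clocks succeed on a quadratic time scale, which is optimal (Theorem 3). One fixed ordering then serves all networks in polynomial time. Without nonsingularity, exponential time is unavoidable (Theorem 4).
3. For controllable nodes, skipping samples separates the topology from the node dynamics (Theorem 5). It can make an uncontrollable continuous-time network controllable.
4. Periodic clocks admit no comparable theorem. Every periodic clock fails for some network of one fixed node (Theorem 6). The pathological periods can be the positive zeros of any real exponential polynomial that is nonzero at the origin (Theorem 7).

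Section II sets up the model, and Section III proves the sampling theorem. Sections IV, V and VI treat random clocks, skipped samples and periodic clocks. Section VII concludes.

## II. Preliminaries and Model Formulation

### A. Notations and Definitions

The column space of $M$ is $\mathcal R(M)$, its spectrum is $\sigma(M)$, and the algebra of real polynomials in $M$ is $\mathbb R[M]$. The standard basis columns are $e_i$. Put
$$s_\tau(\mu)=\int_0^\tau e^{\mu t}dt=\frac{e^{\tau\mu}-1}{\mu},\qquad \omega=\max_{\mu\in\sigma(A)}|\operatorname{Im}\mu| .$$
The *Nyquist interval* of $A$ is $\pi/\omega$. It is infinite when $\sigma(A)$ is real.

### B. Control Sampling of Single Systems

**Definition 1** ([4]). A period $h$ is *non-pathological about* $A$ if $\mu\mapsto e^{h\mu}$ is injective on $\sigma(A)$.

As in [11], a discrete-time system is controllable if every state can be steered to the origin. For a constant pair $(F,G)$, this holds if and only if $[\theta I-F,\ G]$ has full row rank for every complex $\theta\ne0$ [11, Lemma 4]. This is called the PBH test below.

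### C. General Model of Networked Sampled-data Systems

Consider the model of [11] with arbitrary sampling instants $t_0<t_1<\cdots$:
$$\dot x_i(t)=Ax_i(t)+\sum_{j=1}^Nw_{ij}HCx_j(t_k)+\delta_iBu_i(t_k),\qquad t_k\le t<t_{k+1}.$$
Here $x_i\in\mathbb R^n$ and $\delta_i\in\{0,1\}$. The real matrix $W=[w_{ij}]$ is arbitrary, and self-rings are allowed. Set
$$\nu=Nn,\quad \Delta=\operatorname{diag}(\delta_i),\quad \mathbf A=I_N\otimes A,\quad \Phi=\mathbf A+W\otimes HC,\quad \Psi=\Delta\otimes B.$$
A *controllable network* is one whose continuous-time pair $(\Phi,\Psi)$ is controllable.

Let $S_\tau=s_\tau(\mathbf A)$. Since $e^{\mathbf A\tau}=I+S_\tau\mathbf A$, a step of length $\tau$ acts on the total state by
$$X^+=\Phi_\tau X+\Psi_\tau U,\qquad \Phi_\tau=I+S_\tau\Phi,\qquad \Psi_\tau=S_\tau\Psi. \tag{1}$$

A *word* is a finite list of steps $\mathbf w=(\tau_1,\dots,\tau_k)$. Write $\Phi_{\mathbf w}=\Phi_{\tau_k}\cdots\Phi_{\tau_1}$, and let $R_{\mathbf w}$ be the subspace reachable from the origin along $\mathbf w$. The word *controls* the network if every state can be steered to the origin along it, that is, if $\mathcal R(\Phi_{\mathbf w})\subseteq R_{\mathbf w}$. Any word containing a controlling block of consecutive steps is also controlling. When $\Phi_{\mathbf w}$ is nonsingular, a controlling word connects any two states.

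A *clock* is the sequence $\tau_k=t_k-t_{k-1}$, assumed known when the input is chosen. The network is *controllable under the clock* if a controlling word starts at every sampling instant.

For a subspace $V$, put $\tau\cdot V=\Phi_\tau V+\mathcal R(\Psi_\tau)$. Call $V$ *$\tau$-closed* if $\tau\cdot V\subseteq V$. By (1),
$$V\text{ is }\tau\text{-closed}\iff S_\tau Z\subseteq V,\qquad\text{where } Z=\Phi V+\mathcal R(\Psi). \tag{2}$$

**Example 1.** Take the node
$$A=\operatorname{diag}(1,-1),\qquad B=[1,1]^\top,\qquad HC=I_2. \tag{3}$$
Every period is non-pathological about $A$. Join two such nodes with $w_{12}=w_{21}=w>1$, and drive node 1. The eigenvalues $\pm w\pm1$ of $\Phi$ are distinct and all are excited, so the network is controllable.

Given any $h>0$, choose $w=\coth(h/2)$. Then $\Phi_h$ acts on $x_1-x_2$ as $-I_2$, which one scalar input cannot control. Thus no period is safe for all networks of this node.

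**Remark 1.** Several counterexamples below are single nodes with a self-ring: $N=1$, $W=\Delta=1$ and $HC=\Phi-A$. Their failures also occur in networks without self-rings.

Indeed, if $(A+HC,B)$ is controllable, so is $(A+\lambda HC,B)$ for all but finitely many $\lambda$. Take $N=3$, $\Delta=I_3$ and symmetric weights $w_{12}=-1$, $w_{13}=w_{23}=t$. The eigenvalues of $W$ are $1$ and the roots of $\lambda^2+\lambda=2t^2$. The network is therefore controllable for all but finitely many $t$, while $x_1-x_2$ obeys the single-node system under every clock.

## III. Main Results

The following definition replaces Definition 1 for networks.

**Definition 2.** A pair of intervals $0<a<b$ is *non-pathological about* $A$ if $S_a$ is nonsingular and $S_a\in\mathbb R[T]$, where $T=S_a^{-1}S_b$.

The condition does not depend on $N$, so it is a test on $n\times n$ matrices. Lemmas 1–3 prepare the main theorem.

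**Lemma 1.**

(1) The pair $(h,2h)$ is non-pathological about $A$ if and only if the period $h$ is.

(2) Every pair with $0<a<b<\pi/\omega$ is non-pathological about $A$.

*Proof:* Suppose $f$ is holomorphic near $\sigma(A)$, is injective on $\sigma(A)$, and has no critical point there. Its local inverses then express $\mathbf A$ as a polynomial in $f(\mathbf A)$. This fact is used in both parts.

(1) Let $h$ be non-pathological. No eigenvalue is a nonzero multiple of $2\pi\mathrm i/h$, since its conjugate would be an eigenvalue too. Hence $S_h$ is nonsingular. Moreover $T=I+e^{\mathbf Ah}$, so $\mathbb R[T]=\mathbb R[\mathbf A]$, which contains $S_h$.

Conversely, let the pair be non-pathological, and let $e^{h\mu}=e^{h\mu'}$ for two eigenvalues. Then $s_h(\mu)=s_h(\mu')\neq0$. The identity $\mu s_h(\mu)=e^{h\mu}-1$ gives $\mu=\mu'$.

(2) The functions $s_a,s_b$ have no zeros in the strip $\Omega=\{|\operatorname{Im}\mu|<\pi/b\}$, which contains $\sigma(A)$. It suffices to show that $r=s_b/s_a$ is injective on $\Omega$.

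Let $\psi=\log r$, taken real on $\mathbb R$, and let $g(z)=z/(1-e^{-z})$. Differentiation gives
$$\psi'(\mu)=\frac{g(b\mu)-g(a\mu)}{\mu}=\int_a^bg'(t\mu)\,dt .$$
On the real axis $g'>0$, and
$$\operatorname{Im}g'(x+\mathrm i\pi)=\frac{\pi e^{-x}}{(1+e^{-x})^2}>0 .$$
Also $g'$ tends uniformly to $0$ and $1$ at the two ends of the strip $0\le\operatorname{Im}z\le\pi$. By the maximum principle, $\operatorname{Im}g'>0$ inside that strip.

Hence $\operatorname{Im}\psi'>0$ on the upper half $\Omega^+$ of $\Omega$. Integration along segments shows that $\psi$ is injective there. For fixed $y\in(0,\pi/b)$, the function $x\mapsto\operatorname{Im}\psi(x+\mathrm iy)$ increases from $0$ to $(b-a)y<\pi$. So $r=e^\psi$ maps $\Omega^+$ injectively into the upper half-plane.

The lower half follows by conjugation, and $r$ is real and strictly increasing on $\mathbb R$. ∎

**Lemma 2.** Let the network be controllable and let $(a,b)$ be non-pathological about $A$. Then no proper subspace of $\mathbb R^\nu$ is both $a$-closed and $b$-closed.

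*Proof:* Let $V$ be closed for both steps, with $Z$ as in (2). Controllability gives $\mathcal R(\Phi)+\mathcal R(\Psi)=\mathbb R^\nu$. Thus $\Phi$ induces a surjection $\mathbb R^\nu/V\to\mathbb R^\nu/Z$, and $\dim Z\ge\dim V$.

The inclusion $S_aZ\subseteq V$ is therefore an equality. Consequently $TV=S_bZ\subseteq V$. Since $S_a$ is a nonsingular polynomial in $T$, we get $S_aV=V$, and so $Z=V$. Then $V$ is $\Phi$-invariant and contains $\mathcal R(\Psi)$, which forces $V=\mathbb R^\nu$. ∎

The next lemma is the usual dimension-raising argument for switched systems; see [7], [8]. It is run backward in time so that singular matrices are allowed.

**Lemma 3.** Let $\mathcal T$ be a set of steps.

(1) If no proper subspace is closed for all $\tau\in\mathcal T$, some word over $\mathcal T$ of length at most $\nu(\nu+1)/2$ controls the network.

(2) If such a subspace exists and all $\Phi_\tau$, $\tau\in\mathcal T$, are nonsingular, no word over $\mathcal T$ controls the network.

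*Proof:* (1) Let $Y_j$ be the sum of the $R_{\mathbf v}$ over words of length at most $j$. Then $Y_j\subseteq Y_{j+1}=\sum_\tau\tau\cdot Y_j$, and equality would make $Y_j$ closed. So $\dim Y_j\ge\min(j,\nu)$.

Let $\mathcal C_{\mathbf w}$ be the subspace of states that $\mathbf w$ can steer to the origin. Suppose $d=\dim\mathcal C_{\mathbf w}<\nu$. Some word $\mathbf v$ of length at most $d+1$ has $R_{\mathbf v}\not\subseteq\mathcal C_{\mathbf w}$. For $\mathbf v$ followed by $\mathbf w$,
$$\mathcal C_{\mathbf{vw}}=\{X:\Phi_{\mathbf v}X\in\mathcal C_{\mathbf w}+R_{\mathbf v}\}.$$
Taking a preimage under a square matrix does not lower dimension, so $\dim\mathcal C_{\mathbf{vw}}\ge d+1$. Starting from the empty word, the total length is at most $1+\cdots+\nu$.

(2) Every $R_{\mathbf w}$ lies in the closed subspace, whereas $\mathcal R(\Phi_{\mathbf w})=\mathbb R^\nu$. ∎

**Theorem 1.** Fix $A$ and $0<a<b$ with $s_a(A)$ nonsingular. The following are equivalent.

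(1) The pair $(a,b)$ is non-pathological about $A$.

(2) Every controllable network with node matrix $A$, whatever $N,W,\Delta,B,H,C$ may be, is controlled by some word over $\{a,b\}$.

When they hold, a word of length at most $\nu(\nu+1)/2$ suffices.

*Proof:* Lemmas 2 and 3 give (1)⇒(2) and the length bound.

Suppose (1) fails, and take $N=1$. A matrix that commutes with $T$ and preserves every $T$-invariant subspace is a polynomial in $T$ [13]. So there is a $T$-invariant subspace $V$ with $Z:=S_a^{-1}V\ne V$.

The subspaces $V$ and $Z$ have equal dimension, so they have a common complement $Y$. Let $\Pi$ be the projection onto $Y$ along $V$. Choose $z\in Z\setminus V$ and a nonsingular map $\Lambda:Y\to Y$ with cyclic vector $\Pi z$. Define a node with a self-ring by
$$\Phi=\eta\Lambda\Pi,\qquad \mathcal R(B)=Z,$$
with $\eta>0$ so small that $\Phi_a$ and $\Phi_b$ are nonsingular.

The vectors $\Phi^jz$, $j\ge1$, span $Y$, so the network is controllable. However, $\Phi V=0$, $S_aZ=V$ and $S_bZ=TV\subseteq V$. Hence $V$ is a proper subspace closed for both steps. By Lemma 3, statement (2) fails. ∎

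**Example 2.** In Example 1 take $h=\ln2$ and $w=3$. In the coordinates $\xi=(x_1+x_2,\,x_1-x_2)$, one has $\Phi_h=\operatorname{diag}(5,2,-1,-1)$. The input columns for $h$ and $2h$ are $[1,\frac12,1,\frac12]^\top$ and $[3,\frac34,3,\frac34]^\top$.

Three steps of length $h$ reach the hyperplane $\xi_3=2\xi_4$. An input applied during a preceding step of length $2h$ ends outside it. Thus $(2h,h,h,h)$ controls the network, and one skipped sample repairs the failure.

The word in Theorem 1 depends on the network. To decide which clocks work for all networks, we first show that many switched systems occur inside (1).

**Lemma 4.** Fix $0<a<b$ and $M_a,M_b\in\mathbb R^{d\times d}$. Assume that $L=M_a-I$ is nonsingular, and put $E_0=(M_b-M_a)L^{-1}$. Assume that $(E_0,e_1)$ and $(E_0L^{-1},e_1)$ are controllable in Kalman's rank sense.

Then there is a controllable network of dimension $d+1$, with $\sigma(A)$ real, whose first $d$ coordinates obey
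$$y^+=M_ay\quad\text{on a step }a,\qquad y^+=M_by+e_1u\quad\text{on a step }b. \tag{4}$$
Moreover, $\det\Phi_\tau=\det M_\tau$ for $\tau=a,b$.

*Proof:* By pole placement, for $x=(x_1,\dots,x_{d+1})$ there is a matrix
$$E(x)=\begin{bmatrix}E_0&e_1\\ *&*\end{bmatrix}$$
with eigenvalues $x_j$, whose last row is polynomial in $x$. For distinct $x_j$, let $P_j(x)$ be its spectral projections. Put
$$S(x,s)=\sum_js_jP_j(x),\qquad G=\operatorname{diag}(L,0).$$
The Kalman determinant $D(x,s)$ of $(S^{-1}G,\,S^{-1}e_{d+1})$ is a rational function.

This function is not identically zero. To see this, take $s=x$ with distinct nonzero entries, so that $S=E$. A left null vector of $[\theta E-G,\ e_{d+1}]$ has the form $(p,0)$, where $\theta pe_1=0$ and $\theta pE_0=pL$. If $\theta=0$, then $p=0$. Otherwise $pe_1=0$ and $pE_0L^{-1}=p/\theta$, so again $p=0$.

Let $r=s_b/s_a$. No nonzero polynomial vanishes on the curve $\mu\mapsto(r(\mu)-1,\ s_a(\mu))$. Otherwise, since $r$ is nonconstant, the function $\mu$ would be algebraic over $\mathbb R(e^{a\mu},e^{b\mu})$. This contradicts the linear independence of the functions $\mu^ie^{c\mu}$.

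Apply this observation in each pair of variables $(x_j,s_j)$. It yields real numbers $\mu_j$ for which the $x_j=r(\mu_j)-1$ are distinct and $D(x,s)\ne0$ at $s_j=s_a(\mu_j)$.

Define a node with a self-ring by
$$A=\sum_j\mu_jP_j(x),\qquad \Phi=S^{-1}G,\qquad B=S^{-1}e_{d+1}.$$
It is controllable, and $S_a=S$, $S_b=(I+E)S$. Steps $a$ and $b$ add to the state the vectors $(Ly,u)$ and $(I+E)(Ly,u)$, respectively. This gives (4). Both transition matrices are block triangular, with diagonal blocks $M_\tau$ and $1$. ∎

**Lemma 5.** Let $\mathbf v=(v_1,\dots,v_d)$ be a word over $\{a,b\}$ with $v_1=b$. There is a controllable network of dimension $d+1$, with $\sigma(A)$ real, such that every controlling word over $\{a,b\}$ contains $\mathbf v$ as a block.

*Proof:* For $\tau\in\{a,b\}$, set $M_\tau e_d=2e_d$. For $i<d$, set $M_\tau e_i=e_{i+1}$ if $v_{i+1}=\tau$, and $M_\tau e_i=0$ otherwise.

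Then $L$ is lower triangular and nonsingular. The matrix $M_b-M_a$ is strictly lower triangular with nonzero subdiagonal entries, and hence so are $E_0$ and $E_0L^{-1}$. Thus Lemma 4 applies.

In (4), an input affects $y_d$ only if the steps starting with its injection spell $\mathbf v$. If this never happens, the initial value $y=e_d$ gives $y_d=2^k$ after $k$ steps. ∎

Call a clock *rich in* $\mathcal T$ if every finite word over $\mathcal T$ occurs in it as a block. One example is obtained by listing all words in order of length.

**Theorem 2.** Let $0<a<b$. For a clock with steps in $\{a,b\}$, the following are equivalent.

(1) The clock is rich in $\{a,b\}$.

(2) Every controllable network for which $(a,b)$ is non-pathological about $A$ is controllable under the clock.

The implication (1)⇒(2) remains valid if the clock also has other steps.

*Proof:* In a rich clock every word occurs arbitrarily late, because all its powers occur. Apply this to the word from Theorem 1.

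Conversely, suppose some word is missing. Prefixing it with $b$ gives another missing word $\mathbf v$. The network of Lemma 5 is then not controllable under the clock. The pair is non-pathological for it by Lemma 1(2). ∎

**Remark 2.** Lemmas 1–3 do not use the Kronecker structure. The sufficiency statements above and the upper bounds in Section IV therefore hold for heterogeneous nodes and arbitrary linear couplings. One only replaces $A$ by $\operatorname{diag}(A_1,\dots,A_N)$ in the hypotheses.

## IV. Networked Sampled-data Systems with Random Clocks

A random clock may need exponential time to produce a prescribed word. With nonsingular transition matrices, it produces some controlling word much sooner. The proof adapts the evolving sets of Morris and Peres [14] from sets to subspaces.

### A. One Network

**Theorem 3.** Let the network be controllable. Let the steps be independent and identically distributed, with $\Phi_{\tau_1}$ almost surely nonsingular. Assume one of the following.

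- The steps $a$ and $b$ each have probability at least $\varepsilon$, and $(a,b)$ is non-pathological about $A$.
- All steps are shorter than $\pi/\omega$, and no single value has probability above $1-\varepsilon$.

Then
$$\mathbb P\{(\tau_1,\dots,\tau_k)\text{ does not control the network}\}\le\nu\exp\Big(-\frac{\varepsilon k}{(\nu+1)^2}\Big). \tag{5}$$

Conversely, let $\nu\ge3$ and let the steps equal $a$ or $b$ with probability $1/2$ each. Some network of dimension $\nu$ satisfying these assumptions has failure probability at least $\cos^k\big(\pi/(2\nu-3)\big)$ for all $k$.

*Proof:* By Lemmas 1 and 2, every proper subspace fails to be $\tau_1$-closed with probability at least $\varepsilon$. In the second case, this holds because it is closed for at most one step below $\pi/\omega$.

For a word $\mathbf w$, put $\mathbf w\cdot V=\Phi_{\mathbf w}V+R_{\mathbf w}$. Then
$$\mathbf w\cdot(V+V')=\mathbf w\cdot V+\mathbf w\cdot V',\qquad \mathbf w\cdot(V\cap V')\subseteq(\mathbf w\cdot V)\cap(\mathbf w\cdot V').$$
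Form a lazy word of $k$ independent letters. Each letter is, with probability $1/2$, a step of length zero, which acts as the identity. Otherwise it is a copy of $\tau_1$.

Let $g_k(V)$ be the expected codimension of $\mathbf w\cdot V$ for this word. The relations above and the dimension formula give
$$g_k(V)+g_k(V')\le g_k(V+V')+g_k(V\cap V').$$
Conditioning on the first letter yields
$$g_{k+1}(V)=\tfrac12\mathbb E\big[g_k(V)+g_k(\tau_1\cdot V)\big]\le\tfrac12\mathbb E\big[g_k(V+\tau_1\cdot V)+g_k(V\cap\tau_1\cdot V)\big]. \tag{6}$$

Set
$$\beta=\frac{\pi}{2\nu+1},\qquad \varphi(c)=\nu\,\frac{\sin\beta c}{\sin\beta\nu},\qquad \rho=1-\varepsilon(1-\cos\beta).$$
On the integers $0,\dots,\nu+1$, the function $\varphi$ is concave and nondecreasing. We prove by induction that
$$g_k(V)\le\rho^k\varphi(\operatorname{codim}V). \tag{7}$$
For $k=0$ this is the inequality $\varphi(c)\ge c$ for $c\le\nu$, which follows from concavity.

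For the induction step, let $V$, $V+\tau_1\cdot V$ and $V\cap\tau_1\cdot V$ have codimensions $c$, $c-u$ and $c+l$. Nonsingularity gives $\dim(\tau_1\cdot V)\ge\dim V$, so $0\le l\le u$.

If $V$ is $\tau_1$-closed, then $u=l=0$. Otherwise $u\ge1$, and
$$\varphi(c-u)+\varphi(c+l)\le\varphi(c-1)+\varphi(c+1)=2\cos\beta\;\varphi(c).$$
For $l=0$ the inequality is monotonicity. For $l\ge1$, first replace $u$ by $l$ and then use concavity. When $c>0$, the case $u\ge1$ has probability at least $\varepsilon$, and when $c=0$ we have $\varphi(c)=0$. Substitution in (6) proves (7).

Deleting the zero letters leaves at most $k$ steps of the true clock. By nonsingularity, further steps never lower the reachable dimension. Hence
$$\mathbb E\operatorname{codim}R_{(\tau_1,\dots,\tau_k)}\le g_k(\{0\})\le\nu\rho^k .$$
Finally, $1-\cos\beta\ge9/(2(2\nu+1)^2)\ge(\nu+1)^{-2}$. Markov's inequality gives (5).

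For the converse, let $d=\nu-1$. Let $P_a$ and $P_b$ be the matrices of the permutations $(12)(34)\cdots$ and $(23)(45)\cdots$ of $\{1,\dots,d\}$. Put $M_\tau=\alpha P_\tau$. As $\alpha\to\infty$,
$$E_0\to P_bP_a-I,\qquad \alpha E_0L^{-1}\to P_b-P_a .$$
The matrix $P_bP_a$ is a $d$-cycle, and $P_b-P_a$ is tridiagonal with nonzero off-diagonal entries. So $e_1$ is cyclic for both limits, and Lemma 4 applies for large $\alpha$.

Start a walk at $d$ and apply $P_{\tau_k},P_{\tau_{k-1}},\dots$ in turn. If the walk avoids $1$ for $k$ steps, no input affects the final value of $y_d$, and the word does not control the network.

This is the simple random walk on a path, with holding probability $1/2$ at $d$. When it is killed at $1$, it has the eigenfunction $i\mapsto\sin\frac{\pi(i-1)}{2d-1}$ with eigenvalue $\cos\frac{\pi}{2d-1}$. The eigenfunction is largest at $d$, so the survival probability is at least $\cos^k\frac{\pi}{2d-1}$. ∎

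The qualitative conclusion needs no nonsingularity.

**Corollary 1.** A controllable network is almost surely controllable under either of the following clocks.

(1) The steps are independent, identically distributed, not almost surely constant, and shorter than the Nyquist interval of $A$.

(2) The period $h$ is non-pathological about $A$, and each sampling instant is lost, on all channels at once, independently with probability $q\in(0,1)$.

*Proof:* In case (2) the clock is almost surely rich in $\{h,2h\}$, so Theorem 2 applies. The same argument covers case (1) when the law has two atoms.

Otherwise the law has a non-atomic part. The analytic function $\det\Phi_\tau$ equals $1$ at $\tau=0$, so its zeros are countable. Theorem 3 therefore applies to the non-atomic part. A sufficiently long block then controls the network with positive probability, and disjoint blocks are independent. ∎

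### B. All Networks at Once

A *pattern* is an infinite sequence of two symbols. It defines a clock for each pair $a<b$.

**Theorem 4.**

(1) There are a pattern and an absolute constant $c$ with the following property. Take any controllable network of dimension $\nu\ge2$, and any pair $(a,b)$ that is non-pathological about $A$ and makes $\Phi_a,\Phi_b$ nonsingular. Then the first $\lceil c\,\nu^4\ln^2\nu\rceil$ steps control the network.

(2) For every pattern, every $a<b$ and every $\nu\ge2$, some controllable network of dimension $\nu$ with $\sigma(A)$ real is not controlled by the first $2^{\nu-2}-1$ steps.

*Proof:* (1) We use a random pattern, as for universal traversal sequences [15], together with the double-sampling argument for $\varepsilon$-nets [16].

Fix $\nu$ and cut a fair random pattern into blocks of length $\ell=\lceil2(\nu+1)^2\ln2\nu\rceil$. By (5), each block controls any given network satisfying the assumptions with probability at least $1/2$.

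Replace $\Psi_a,\Psi_b$ by square matrices with the same column spaces. A block fails exactly when its reachability Gramian has zero determinant. This determinant is a polynomial of degree at most $2\nu\ell$ in the $4\nu^2$ entries of $\Phi_a,\Phi_b,\Psi_a,\Psi_b$.

By [17], $M$ polynomials of degree at most $D$ in $v$ variables have at most $\binom{MD+v}{v}$ zero patterns. For $2m$ given blocks, there are thus at most $K=(4m\nu\ell+1)^{4\nu^2}$ possible sets of failing blocks.

Let $p_\nu$ be the probability that the first $m$ blocks all fail for some admissible network. With probability at least $p_\nu/2$, there is a network for which the first $m$ all fail and at least half of the next $m$ succeed.

Now exchange blocks $i$ and $m+i$ independently with probability $1/2$ for each $i$. This preserves their joint law. For each possible set of failing blocks, the event just described has probability at most $2^{-m/2}$ over the exchanges. Hence $p_\nu\le2K2^{-m/2}$.

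For $m=\lceil c_1\nu^2\ln\nu\rceil$ with $c_1$ large, this is at most $2^{-\nu}$ for all $\nu\ge2$. These bounds sum to $1/2$, so one pattern works in every dimension.

(2) There are $2^{\nu-2}$ words of length $\nu-1$ that start with $b$. One of them is absent from the first $2^{\nu-2}-1$ steps. Apply Lemma 5 to it. ∎

## V. Networked Sampled-data Systems with Skipped Samples

Skipping samples can remove the interaction between topology and node dynamics found in [1], [11]. The continuous-time network is not assumed controllable in this section.

**Theorem 5.** Let $(A,B)$ be controllable, let $\Delta\ne I_N$, and let $h$ be non-pathological about $A$. Let the clock be rich in $\{h,2h,\dots,nh\}$. Then the network is controllable under the clock if

(1) $(W,\Delta)$ satisfies Kalman's rank condition, and

(2) $(A,HC)$ satisfies Kalman's rank condition.

Both conditions are necessary if all transition matrices of the clock are nonsingular.

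*Proof:* Let $V$ be closed for $h,\dots,nh$, with $Z$ as in (2). We have $S_{(j+1)h}-S_{jh}=e^{j\mathbf Ah}S_h$. By the Cayley–Hamilton theorem and the proof of Lemma 1, these differences for $0\le j<n$ span $\mathbb R[\mathbf A]$.

Thus $V$ contains the smallest $\mathbf A$-invariant subspace $V'$ containing $Z$. Also $\Phi V'\subseteq\Phi V\subseteq V'$. So $V'$ is invariant under $I_N\otimes A$ and $W\otimes HC$ separately.

Since $(A,B)$ is controllable, $V'$ contains $\mathcal R(\Delta)\otimes\mathbb R^n$. If it contains $\mathcal R(W^j\Delta)\otimes\mathbb R^n$, then it contains $\mathcal R(W^{j+1}\Delta)\otimes\mathcal R(HC)$. By condition (2), it then contains $\mathcal R(W^{j+1}\Delta)\otimes\mathbb R^n$. Condition (1) now gives $V=\mathbb R^\nu$. Lemma 3 and richness prove sufficiency.

For necessity, let $Y_W$ and $Y_A$ be the Kalman subspaces of the two pairs. The subspaces
$$Y_W\otimes\mathbb R^n\qquad\text{and}\qquad\mathcal R(\Delta)\otimes\mathbb R^n+\mathbb R^N\otimes Y_A$$
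contain $\mathcal R(\Psi)$ and are invariant under $\mathbf A$ and $\Phi$. They are therefore closed for every step. If a condition fails, the corresponding subspace is proper, and Lemma 3(2) applies. ∎

The losses in Corollary 1(2) almost surely produce a clock of this kind.

**Example 3.** Take the network of Example 1 with $w=1$. Then $\Phi$ is diagonalizable with eigenvalues $2,0,0,-2$, and $\operatorname{rank}[\Phi,\Psi]=3$. The continuous-time network is uncontrollable. So is every single-rate sampled version, because $[I-\Phi_h,\Psi_h]=S_h[-\Phi,\Psi]$. Yet for every $h>0$, Theorem 5 makes it controllable under any clock rich in $\{h,2h\}$.

## VI. Networked Sampled-data Systems with Periodic Clocks

### A. Multi-rate Clocks

The counterexamples in Theorem 2 use a node that depends on the clock. For periodic clocks, one node is enough.

**Theorem 6.** Let the clock repeat an arbitrary word $\mathbf w=(\tau_1,\dots,\tau_k)$. There is a controllable network of $2k$ nodes (3), with one driver, that is not controllable under this clock.

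*Proof:* Define
$$p_\pm(\lambda)=\prod_{j=1}^k\big(1+s_{\tau_j}(\pm1)(\lambda\pm1)\big).$$
These polynomials have degree $k$ and different leading coefficients. So each of the equations $p_+(\lambda)=p_-(\lambda)$ and $p_\pm(\lambda)=p_\pm(\lambda+2)$, with all four choices of signs, has finitely many solutions.

Hence there is a real $\theta\ne0$ for which $(p_+-\theta)(p_--\theta)$ has $2k$ distinct roots $\lambda_i$, no two of which differ by $2$. Let $W$ be its real companion matrix with cyclic vector $e_1$, and drive node 1. The eigenvalues $\lambda_i\pm1$ of $\Phi$ are distinct and all are excited. So the network is controllable.

The matrix $\Phi_{\mathbf w}$ is diagonalizable with eigenvalues $p_\pm(\lambda_i)$, of which $2k$ equal $\theta$. Only $k$ scalar inputs act during one period, so the PBH test fails at $\theta$. ∎

### B. Single-rate Clocks

Call $h$ a *pathological period of a controllable network* if $(\Phi_h,\Psi_h)$ is uncontrollable. For a single system, these periods lie in finitely many arithmetic progressions. For networks they can be far more complicated.

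**Theorem 7.** Let $f(h)=\sum_\mu f_\mu(h)e^{\mu h}$ be a real-valued finite sum with polynomial coefficients $f_\mu$ and $f(0)\ne0$. There is a controllable network, consisting of one node with a self-ring, whose pathological periods are exactly the positive zeros of $f$. If the exponents $\mu$ are real, $A$ can be taken real and diagonal.

*Proof:* It suffices to construct a complex system, since it can be read as a real system of twice the dimension. Multiplying $f$ by $e^{ch}$ for a suitable integer $c$, assume that every exponent has nonzero real part.

Put $z_\mu(h)=h/s_h(\mu)$. Then
$$z_0=1,\qquad e^{\mu h}=z_{-\mu}/z_\mu,\qquad h=z_{-1}-z_1 .$$
With sums and products over the exponents of $f$, define the polynomial
$$P(z)=\sum_\mu f_\mu(z_{-1}-z_1)\,z_{-\mu}\prod_{\mu'\ne\mu}z_{\mu'} .$$
It satisfies $P(z(h))=f(h)\prod_\mu z_\mu(h)$ and $P(1,\dots,1)=f(0)$. The product is finite and nonzero for $h>0$.

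Build the monomials of $P$ one factor at a time, restarting from $1$ after each. This gives a list $v_1=1,v_2,\dots,v_m$ and coefficients $c_j$ with $P=\sum_jc_jv_j$. For $j<m$, either $v_{j+1}=z_{\mu_j}v_j$, or $j$ is a restart and $v_{j+1}=1$. Put $\mu_j=0$ at restarts, and put $\mu_0=\mu_m=0$.

On the coordinates $x_0,\dots,x_m$, let $A=\operatorname{diag}(\mu_j)$, and let the input enter coordinate $m$. Define $(\Phi x)_m=0$ and
$$(\Phi x)_0=x_0+\sum_{j=1}^mc_jx_j,\qquad (\Phi x)_j=\begin{cases}x_{j+1}+x_j-x_1&\text{at a restart},\\ x_{j+1}&\text{otherwise},\end{cases}\quad 1\le j<m.$$

The matrix $S_h$ is nonsingular. So the PBH matrix at $\theta$ loses rank exactly when rows $0,\dots,m-1$ of
$$\big((\theta-1)S_h^{-1}-\Phi\big)x=0$$
have a solution space of dimension at least two. Rows $1,\dots,m-1$ determine $x_2,\dots,x_m$ from $x_1$. Rank is therefore lost exactly when row $0$ places no constraint on $(x_0,x_1)$.

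The coefficient of $x_0$ vanishes only at $\theta=1+h$, which is nonzero. At this value $x_j=v_j(z(h))x_1$, and row $0$ becomes $P(z(h))x_1=0$. Thus $h$ is pathological exactly when $f(h)=0$.

The same calculation for $sI-\Phi$ shows that the continuous-time rank can drop only at $s=1$, and only if $P(1,\dots,1)=0$. This is excluded by $f(0)\ne0$. ∎

**Remark 3.** Every finite subset of $(0,\infty)$ is thus the pathological set of a network whose node has no pathological period. The construction is also effective for algebraic data. Deciding whether a network has a pathological period is therefore at least as hard as the continuous Skolem problem [18], which asks whether an exponential polynomial has a nonnegative zero.

## VII. Conclusion

Under periodic sampling, the node state matrix alone cannot guarantee that a network stays controllable. With two intervals mixed richly, it can. The classical condition is exactly the right one when samples are skipped, and any two distinct intervals below the node's Nyquist interval are safe. For nonsingular transition matrices, random mixing succeeds on an optimal quadratic time scale.

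The results concern exact controllability and give no bound on control energy. Two other questions remain open here: an explicit construction of the pattern in Theorem 4(1), and a description of the non-periodic patterns that work for all networks of one fixed node.
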